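# ON EFFICIENT ESTIMATION OF SMOOTH FUNCTIONALS BY PLUGGING IN A PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

We ask when a single estimate $\hat f_n$, itself a probability density, makes $\Lambda(\hat f_n)$ asymptotically efficient for every functional $\Lambda$ whose $L_2$ derivative is Hölder of index $\alpha$ and equicontinuous under translations. For densities on $\mathbb R^d$ with smoothness $r>\max(2,d)$ and a bounded moment of order $q\ge0$, we find the critical value of $\alpha$. At most the critical value itself is left undecided. On the line, without a moment condition, it is $5/(8r-1)$, whereas signed kernels reach $1/(2r-1)$. For $\alpha=1$, $d\ge3$ and no moment condition, positivity raises the critical smoothness from $d$ to $d(d+2)/4$.

*Key words and phrases:* plug-in estimator, nonnegative density estimator, smooth functional, asymptotic efficiency, undersmoothing, semialgebraic parametrization.

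**Introduction.** Goldstein and Khas'minskii [12] proved that one undersmoothed kernel estimate of a density on the line can be substituted into a whole class of functionals without loss of efficiency. Their condition is $\alpha>1/(2r-1)$, where $r$ measures the smoothness of the density and $\alpha$ that of the derivative of the functional. For $r>2$ their kernel takes negative values, so the function substituted into $\Lambda$ need not be a density. With a nonnegative kernel their theorem requires $\alpha>1/3$, however large $r$ may be.

We determine how far this can be improved by arbitrary density-valued estimators, in every dimension and under every polynomial moment condition. The lower bound uses densities made of many small bumps, each vanishing at a hidden point. A nonnegative estimate that is accurate for linear functionals must then form narrow spikes, which a nonlinear functional detects. The upper bound divides space into curved pieces adapted to the zeros of the density and smooths each piece in its own coordinates. Earlier work is discussed in Section 3.

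## 1. Assumptions and notation

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, $\|T\|_f^2=\int T^2f$, $P_f(A)=\int_Af$, $|A|$ for Lebesgue measure, and $Q=[0,1]^d$. Estimators take values in $L_2$; in the lower bounds they may be randomized. Constants $C,c>0$ may change from line to line.

**A1.** $\Lambda$ is Fréchet differentiable on $L_2$, and for some $0<\alpha\le1$ its derivative $T_f$ satisfies $\|T_g-T_f\|_2\le C\|g-f\|_2^\alpha$.

**A2.** Let $r=p+\gamma>\max(2,d)$, with $p$ an integer and $0<\gamma\le1$, and let $0\le q<\infty$. The class $\mathcal F$ consists of all densities $f\in C^p$ such that
$$\|\partial^\nu f(\cdot+y)-\partial^\nu f\|_u\le L|y|^\gamma\quad(|\nu|=p,\ u\in\{2,\infty\}),\qquad \int|x|^qf(x)\,dx\le M .$$
The constants are large enough that some density $f_0\in C_c^\infty$, constant and positive on $Q$, satisfies these bounds with $L/2$ and $M/2$.

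**A3.** $\sup_{f\in\mathcal F}\|T_f(\cdot+y)-T_f\|_f\to0$ as $y\to0$.

For $d=1$ and $q=0$ these are the smoothness conditions of [12]. We call $\hat f_n$ an *$\alpha$-efficient plug-in estimator* if, for every $\Lambda$ satisfying A1 and A3,
$$\sup_{f\in\mathcal F}\ n\,\mathbf E_f\Big(\Lambda(\hat f_n)-\Lambda(f)-\frac1n\sum_{i=1}^n\big(T_f(X_i)-\langle T_f,f\rangle\big)\Big)^2\to0. \tag{1}$$
This gives asymptotic normality at each $f$. It also gives uniform convergence of the normalized quadratic risk to Levit's bound $\sigma_f^2=\operatorname{Var}_fT_f(X_1)$, see [16].

Put
$$\tau=\frac q{q+d},\qquad s=\frac{2r}{1+\tau}\in(r,2r],\qquad \xi=1-\frac{2r}{s+d}=\frac{d^2-2q(r-d)}{d(2r+d)+2q(r+d)},$$
$$\beta_0=\frac d{2r},\qquad \beta_1=\Big(1+\frac d4\Big)\xi,\qquad \beta^*=\max(\beta_0,\beta_1).$$
The argument of [12], which is unchanged in dimension $d$, gives a signed $\alpha$-efficient plug-in estimator when $\alpha/(1+\alpha)>\beta_0$.

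## 2. Main result

**Theorem 1.** *Let $\mathcal F$ be as in A2 and let $0<\alpha\le1$.*

(a) *If $\alpha/(1+\alpha)>\beta^*$, there is an $\alpha$-efficient plug-in estimator which is a probability density for every sample.*

(b) *If $\alpha/(1+\alpha)<\beta_1$, then for every sequence of nonnegative estimators there are a density $f\in\mathcal F$ and a functional $\Lambda$ satisfying A1 and A3, neither depending on $n$, such that $\sqrt n(\Lambda(\hat f_n)-\Lambda(f))$ is not bounded in probability under $f$.*

(c) *If $\alpha/(1+\alpha)\le\beta_0$, there is no $\alpha$-efficient plug-in estimator, even a signed one.*

Solving these inequalities gives the following.

**Corollary 1.** *Under A2, consider density-valued $\alpha$-efficient plug-in estimators.*

(i) *For $d=1$ and $q=0$, they exist if $\alpha>5/(8r-1)$ and do not exist if $\alpha<5/(8r-1)$.*

(ii) *For $\alpha=1$, they exist if $r>r^*$ and do not exist if $r<r^*$, where*
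$$r^*=\frac{d(d+2)(d+2q)}{4d+2q(d+6)}.$$

(iii) *They exist for the same values of $\alpha$ as signed ones if and only if*
$$q\ \ge\ \frac{d^3(r-2)}{2r(d+4)(r-d)+4d(r+d)}.$$

For every fixed $q$, the number $r^*$ grows quadratically with $d$. For example, in dimension 10 with bounded second moments, densities need $r\ge210/13$, while signed estimates need only $r>10$.

The theorem rests on four lemmas.

**Lemma 1.** *Let $\mathcal F'\subset\mathcal F$, and suppose that for every $T\in L_2$*
$$\lim_{B\to\infty}\limsup_{n}\sup_{f\in\mathcal F'}\mathbf P_f\big(\sqrt n\,|\langle T,\hat f_n-f\rangle|>B\big)=0. \tag{2}$$
*Then (2) holds with the supremum taken also over $\|T\|_2\le1$.*

**Lemma 2.** *Let $\hat f_n\ge0$, $0<\beta\le1/2$ and $\beta<\beta_1$. There is an $f\in\mathcal F$ under which one of the following statements is false:*
$$\langle T,\hat f_n-f\rangle=O_P(n^{-1/2})\ \text{ for every }T\in L_2;\qquad \|\hat f_n-f\|_2^2=O_P(n^{\beta-1}). \tag{3}$$

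**Lemma 3.** *If (2) holds for every $T\in L_2$ with $\mathcal F'=\mathcal F$, then $\mathbf E_{f_0}\|\hat f_n-f_0\|_2^2\ge cn^{\beta_0-1}$ for large $n$.*

**Lemma 4.** *For every $\beta>\beta^*$ there is a density-valued estimator such that*
$$\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_n-f\|_2^4\le Cn^{2\beta-2}. \tag{4}$$
*Moreover, for every family $(T_f)$ which is bounded in $L_2$ and satisfies A3, relation (1) holds with $\langle T_f,\hat f_n-f\rangle$ in place of $\Lambda(\hat f_n)-\Lambda(f)$.*

**Proof of Theorem 1.** By Proposition 1 below, $f$ and $\nabla f$ are bounded in $L_2$ and $L_\infty$, uniformly over $\mathcal F$. Under A1,
$$|\Lambda(g)-\Lambda(f)-\langle T_f,g-f\rangle|\le C\|g-f\|_2^{1+\alpha}.$$
Choose $\beta^*<\beta<\alpha/(1+\alpha)$ in Lemma 4. Then $n\mathbf E_f\|\hat f_n-f\|_2^{2+2\alpha}\to0$ uniformly, which proves (a).

Continuous linear functionals satisfy A1 and A3. So does $\Lambda_f(g)=\|g-f\|_2^{1+\alpha}$ for fixed $f\in\mathcal F$. Indeed, its derivative $(1+\alpha)\|g-f\|_2^{\alpha-1}(g-f)$ is Hölder of index $\alpha$, and for $g\in\mathcal F$ a translation by $y$ changes it by at most $C|y|^\alpha$ in $L_2$. Part (b) is therefore Lemma 2 with $\beta=\alpha/(1+\alpha)$.

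For (c), efficiency for linear functionals implies (2). Lemma 3 and Jensen's inequality then show that $n\mathbf E_{f_0}\Lambda_{f_0}(\hat f_n)^2$ stays away from zero. This contradicts (1), since $\Lambda_{f_0}$ and its derivative vanish at $f_0$. ∎

**Proof of Lemma 1.** Fix $\varepsilon>0$. For an integer $B$, consider the set of $T$ for which the probability in (2) is at most $\varepsilon$ for all $n\ge B$ and all $f\in\mathcal F'$. These sets are closed by Fatou's lemma, and they cover $L_2$. By Baire's theorem one of them contains a ball. Taking differences of its elements and rescaling proves the assertion. ∎

**Proof of Lemma 2.** Suppose that (3) holds for every $f\in\mathcal F$. We have $0<\xi<1/2$, so by increasing $\beta$ we may assume $\beta\ge\xi$. Since $\beta<(1+d/4)\xi$, we can fix $0<u<d/2$ and $\varepsilon>0$ such that
$$\rho=n^{2\varepsilon-\xi/2},\qquad V=n^{3\varepsilon+\beta-\xi}\qquad\text{satisfy}\qquad V\rho^u\to0. \tag{5}$$

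*One cell.* Let $\varphi$ be a smooth density supported in the interior of $Q$. For $\theta\in Q$ put
$$g_\theta(y)=\frac{\varphi(y)|y-\theta|^2}{\int\varphi(z)|z-\theta|^2dz}.$$
The denominator is bounded above and away from zero.

Fix an integer $m\ge1/\varepsilon$. The functions $\theta\mapsto\prod_{i=1}^lg_\theta(y_i)$, $0\le l\le m$, span a finite-dimensional space of continuous functions on $Q$. Let $H(\theta,y)$ be its reproducing kernel in $L_2(Q)$. It is bounded, and for every $\pi$ in this space
$$\int H(\theta,y)\pi(\theta)\,d\theta=\pi(y).\qquad\text{In particular,}\quad \iint H(\theta,y)g_\theta(y)\,d\theta\,dy=\int g_y(y)\,dy=0. \tag{6}$$

*The prior.* For a sample size $n$ put
$$h=n^{-1/(s+d)},\qquad R=h^{-s(1-\tau)/d},\qquad N=\lfloor R/h\rfloor^d,\qquad w=n^{-\varepsilon}.$$
Place $N$ nonoverlapping cells $x_j+hQ$ in $[R,2R]^d$, and define the block
$$F_n(x)=wh^s\sum_{j=1}^Ng_{\theta_j}\big((x-x_j)/h\big).$$
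Since $Nh^{2s+d}\asymp h^{2r}$ and $s\ge r$, both the $L_2$ and the $L_\infty$ norm of $\partial^\nu F_n$ are at most $C_\nu wh^{r-|\nu|}$. Thus $F_n$ satisfies the smoothness bounds in A2 with constant $Cw$. Its mass and its $q$th moment are at most $Cw$, and its mass does not depend on the $\theta_j$.

Take a sequence $n_k$ so sparse, and starting so late, that the blocks and the support of $f_0$ are disjoint and $\sum n_k^{-\varepsilon}$ is small. Then
$$f=\Big(1-\sum_k\int F_{n_k}\Big)f_0+\sum_kF_{n_k}$$
belongs to $\mathcal F$ for all values of the parameters. Draw all the parameters independently and uniformly from $Q$.

From now on $n=n_k\to\infty$, we consider the block $F_n$, and probabilities refer to the joint law of the parameters and the sample. Note that
$$h^r=n^{(\xi-1)/2},\qquad N\le n,\qquad N\asymp n^{\xi+s/(s+d)}.$$
Since $s/(s+d)>1/2\ge\beta$, we have $V/N=o(\rho^2)$.

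*Consequences of (3).* Put $\hat g_j(y)=\hat f_n(x_j+hy)/(wh^s)$ for $y\in Q$. Consider the test function equal to $(Nh^d)^{-1/2}H(\theta_j,(x-x_j)/h)$ on the $j$th cell and to zero elsewhere, and the same function with $1$ in place of $H$. Both have bounded $L_2$ norm.

Apply Lemma 1 with $\mathcal F'=\{f\}$, use (3), and integrate over the prior by dominated convergence. With probability tending to one,
$$\Big|\frac1N\sum_j\langle H(\theta_j,\cdot),\hat g_j-g_{\theta_j}\rangle\Big|\le\rho,\qquad \frac1N\sum_j\int\hat g_j\ge\frac12,\qquad \frac1N\sum_j\|\hat g_j\|_2^2\le V. \tag{7}$$
The expected number of observations in a cell is $w$. Hence, outside an event of probability at most $Nw^{m+1}\to0$, every cell contains at most $m$ observations.

Given the sample, the $\theta_j$ are independent. Their posterior densities are $\pi_j(\theta)\propto\prod_ig_\theta(Y_{ji})$, where the $Y_{ji}\in Q$ are the rescaled observations in cell $j$. When there are at most $m$ of these, (6) shows that $\langle H(\theta_j,\cdot),\hat g_j\rangle$ has conditional mean $\int\pi_j\hat g_j$. Its conditional variance is at most $C\|\hat g_j\|_2^2$.

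Also by (6), the variables $\langle H(\theta_j,\cdot),g_{\theta_j}\rangle$ are independent, bounded and centered under the prior. Chebyshev's inequality and $V/N=o(\rho^2)$ now give, with probability tending to one,
$$\frac1N\sum_j\int\pi_j\hat g_j\le3\rho. \tag{8}$$

*The use of positivity.* Let $S_j=\{y\in Q:\pi_j(y)\le12\rho\}$. Since $\hat g_j\ge0$, (7) and (8) imply $N^{-1}\sum_j\int_{S_j}\hat g_j\ge1/4$. By the Cauchy–Schwarz inequality,
$$\frac VN\sum_j|S_j|\ge\frac1{16}. \tag{9}$$
On the other hand, $\pi_j(y)\ge c\prod_i|y-Y_{ji}|^2$ when the count is at most $m$. Given the parameters and the counts, the $Y_{ji}$ are independent with bounded densities. As $2u<d$, the conditional expectation of $|S_j|$ is at most
$$C\rho^u\int_Q\prod_i\mathbf E|y-Y_{ji}|^{-2u}\,dy\le C\rho^u.$$
The left side of (9) is therefore $O_P(V\rho^u)$, which contradicts (5). ∎

**Proof of Lemma 3.** By Lemma 1 there is a $B$ such that, for large $n$, the probability in (2) is at most $1/2$ for all $f\in\mathcal F$ and $\|T\|_2\le1$.

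Let $J$ be a power of $2^d$. Combine $J$ disjoint smooth bumps of integral zero in $Q$, using the signs of a Hadamard matrix. This gives orthonormal functions $\varphi_1,\dots,\varphi_J$ with $\|\partial^\nu\varphi_j\|_\infty\le C_\nu J^{|\nu|/d}$. For a suitable $J\asymp n^{\beta_0}$, all the functions $f_j=f_0+2Bn^{-1/2}\varphi_j$ belong to $\mathcal F$.

The event $\langle\varphi_j,\hat f_n-f_0\rangle\ge Bn^{-1/2}$ has probability at least $1/2$ under $f_j$. The likelihood ratio of $f_j$ to $f_0$ has second moment at most $(1+C/n)^n$, so this event has probability at least $c$ under $f_0$. Bessel's inequality gives $\mathbf E_{f_0}\|\hat f_n-f_0\|_2^2\ge cJ/n$. ∎

For Lemma 4 we need three propositions. The first collects the consequences of A2.

Fix $\varrho\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,p$. Put $f^{[t]}=f*t^{-d}\varrho(\cdot/t)$ and $\Delta_t=f^{[t]}-f^{[2t]}$. For a cube $I$ of side $\ell$ let
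$$e_I(f)=\sup_I|f-f^{[\ell]}|+\ell^{p+1}\max_{|\nu|=p+1}\sup_I|\partial^\nu f^{[\ell]}|.$$
By Taylor's formula, $f$ is within $Ce_I(f)$ on $I$ of a polynomial of degree at most $p$.

**Proposition 1.** *Uniformly over $\mathcal F$, the functions $f$ and $\nabla f$ are bounded in $L_2$ and $L_\infty$. If $0<t\le\ell\le1$, $0<u\le1$, and $I$ runs over a grid of side $\ell$, then*
$$\|\partial^\nu\Delta_t\|_2\le C_\nu t^{r-|\nu|},\qquad \sum_I\sup_I|\partial^\nu\Delta_t|^2\le C_\nu t^{2r-2|\nu|-d},\qquad \sum_I\ell^de_I(f)^2\le C\ell^{2r}, \tag{10}$$
$$\int\min(f,u)\le\sum_I\min(P_f(I),u\ell^d)\le Cu^\tau. \tag{11}$$

**Proof.** The kernel defining $\partial^\nu\Delta_t$ annihilates polynomials of degree at most $p$. Taylor's formula and A2 give the first bound in (10), and the same bound in $L_\infty$. The argument also applies to $\partial^\nu f^{[t]}$ when $|\nu|>p$. Sobolev's embedding on cubes of side $t$ turns these $L_2$ bounds into bounds for sums of suprema.

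The remaining bound in (10) follows from $f=f^{[\ell]}+\sum_{i\ge1}\Delta_{2^{-i}\ell}$ and $r>d/2$. The same expansion with $\ell=1$ bounds $f$ and $\nabla f$.

For (11), let $R=u^{-1/(q+d)}$. The cubes meeting the ball of radius $R$ contribute at most $CuR^d$, and the others at most $MR^{-q}$. ∎

We also use the interpolation inequality
$$\|G\|_{C^j(Q)}\le C_D\Big(t^{-j-d}\|G\|_{L_1(Q)}+t^{D-j}\max_{|\nu|=D}\|\partial^\nu G\|_\infty\Big),\qquad j<D,\quad 0<t\le1. \tag{12}$$
It follows from Taylor's formula and equivalence of norms for polynomials on subcubes of side $t$.

The second proposition provides smoothing operators on $Q$. Let $D_k$ be the tensor power of the Bernstein–Durrmeyer operator, whose kernel on $[0,1]$ is
$$(k+1)\sum_{j=0}^kb_{kj}(x)b_{kj}(y),\qquad b_{kj}(x)=\binom kjx^j(1-x)^{k-j}.$$
Let $\Pi$ be the orthogonal projection of $L_2(Q)$ onto the polynomials of degree at most $p$ in each variable, and set
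$$D_k^+=\Pi+(1-\eta)D_k(\mathrm{Id}-\Pi),\qquad \eta=C_0/k .$$
These operators also act on finite measures.

**Proposition 2.** *There are constants $C_0,c_0,N_0$ such that, for large $k$, the following statements hold.*

(i) *$D_k$ and $D_k^+$ preserve mass and are contractions of $L_2(Q)$, and $D_k$ is positive.*

(ii) *$\|D_kF-F\|_2\le Ck^{-1}\|F\|_{H^2}$, and $\|D_k^+F-F\|_2\le Ck^{-1}\sum_{|\nu|=j}\|\partial^\nu F\|_2$ for $j\in\{2,p+1\}$.*

(iii) *Both kernels have squared $L_2(dx)$ norm at most $Cw_k(y)$, where $\int w_k\le Ck^{d/2}$ and $\int w_k^2\le C(k\log k)^d$.*

(iv) *Divide $Q$ into $N_0^d$ congruent subcubes. If a positive measure $\mu$ gives each of them an equal share of its mass, up to a factor $1\pm c_0$, then $D_k^+\mu\ge0$.*

**Proof.** In one dimension the Legendre polynomials are eigenfunctions of $D_k$. The eigenvalues are $\lambda_j=\prod_{i=1}^j(k+1-i)/(k+1+i)$ for $j\le k$, and zero for $j>k$; see [5]. This gives (i).

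Since $0\le1-\lambda_j\le j(j+1)/(k+1)$, the Legendre equation yields
$$\|D_kF-F\|_2\le k^{-1}\|(x(1-x)F')'\|_2.$$
Apply this in each variable to obtain the first bound in (ii). For the second, write $\mathrm{Id}-D_k^+=(\mathrm{Id}-(1-\eta)D_k)(\mathrm{Id}-\Pi)$ and use the Bramble–Hilbert lemma.

The usual bound on the largest binomial probability gives
$$D_k(x,y)\le Cw_k(y),\qquad w_k(y)=\prod_{i=1}^d\min\Big(k,\sqrt{k/(y_i(1-y_i))}\Big)\ge1.$$
This proves (iii), because the kernel of $\Pi$ is bounded.

For (iv), normalize $\mu$ to have mass one. The kernel of $\Pi$ is Lipschitz, so $G=\Pi\mu$ lies between $1/2$ and $3/2$ if $c_0$ is small and $N_0$ is large. The eigenvalues give $\|G-D_kG\|_\infty\le C/k$. Hence
$$D_k^+\mu=(1-\eta)D_k\mu+\eta G+(1-\eta)(G-D_kG)\ge0$$
when $C_0\ge2C$. ∎

The third proposition supplies the coordinates. Let $\mathcal U=\{z\in\mathbb C^d:|z_i-1/2|<1\text{ for all }i\}$. Call a holomorphic function $F$ on $\mathcal U$ *$c$-flat* if its value $F_*$ at the center is nonzero and $|F/F_*-1|\le c$ throughout. A semialgebraic set has *complexity at most $C$* if it is defined by sign conditions on at most $C$ polynomials of degree at most $C$.

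**Proposition 3.** *Given at most $D$ nonzero real polynomials $R_i$ of degree at most $D$, and numbers $c,\zeta\in(0,1/2)$, there are at most $C\log^d(1/\zeta)$ maps $\phi:Q\to Q$ with the following properties, where $C=C(d,D,c)$.*

(i) *Each map is a diffeomorphism onto its image. The images have disjoint interiors and cover $Q$ up to measure $C\zeta$.*

(ii) *Each map extends holomorphically to $\mathcal U$ and is bounded there by $C$. Its Jacobian and all the functions $R_i\circ\phi$ are $c$-flat.*

(iii) *Images of rectangles under $\phi$ are semialgebraic of complexity at most $C$.*

**Proof.** Call a nowhere vanishing holomorphic function a *unit* if $\sup|F|\le C\inf|F|$. By Cauchy's estimates, splitting $Q$ into boundedly many congruent cubes and rescaling makes units as flat as we wish. So it suffices to obtain units. We use induction on $d$, the case $d=0$ being trivial.

Write $x=(x',y)$. Let $y_1,\dots,y_m$ be the complex roots in $y$ of $y(y-1)\prod_iR_i(x',y)$, and let $a(x')$ be its leading coefficient. Consider the monic polynomial whose roots are the $m^4$ numbers
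$$\chi=y_i+y_j-y_k-y_l .$$
By symmetry, its coefficients $c_\nu$ are real polynomials in $x'$ of bounded degree divided by bounded powers of $a$. Apply the induction hypothesis to the nonzero numerators, to $a$, and to the leading coefficients in $y$ of the $R_i$. Fix one resulting map $\phi'$. On its polydisc, every $c_\nu$ is identically zero or a unit.

It follows that the number of vanishing $\chi$ is constant. By continuity of roots, a nonzero $\chi$ remains nonzero nearby, so a vanishing $\chi$ remains zero nearby. In particular, equal roots remain equal. The distinct roots are therefore holomorphic functions on the polydisc, and each $\chi$ is identically zero or nowhere zero.

In the latter case $\chi$ is a unit. Indeed, at each point the two largest terms of $\sum c_\nu\chi^\nu=0$ are comparable. Thus $|\chi|$ is comparable to one of the quantities $|c_\nu/c_{\nu'}|^{1/(\nu'-\nu)}$, each of which is constant up to a bounded factor. So $\log|\chi|$ takes values in boundedly many intervals of bounded length, and its range is connected.

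If $y_i(z)$ is a root, so is $y_i^*(z)=\overline{y_i(\bar z)}$. The functions
$$A_i=(y_i+y_i^*)/2,\qquad B_i=(y_i-y_i^*)/(2\mathrm i)$$
extend the real and imaginary parts of $y_i$ holomorphically. Each $B_i$ and each $A_i-A_j$ is a constant multiple of some $\chi$, hence is zero or a unit. In particular, the order of the $A_i$ is constant on the real cube. The constants $0$ and $1$ are among them.

Take two consecutive distinct real parts $0\le A<A^+\le1$. Take also an interval $[2^{-j-1},2^{-j}]$ with $1\le j\le\log_2(1/\zeta)$, or its reflection about $1/2$. Let $t(z)$ map $[0,1]$ affinely and increasingly onto this interval, and put
$$\phi(z',z)=\big(\phi'(z'),\ A(z')+(A^+(z')-A(z'))\,t(z)\big).$$
These maps satisfy (i), and their number is as claimed. They are bounded, their Jacobians are units, and $t$ and $1-t$ are units.

If $A_i\le A$, the last coordinate $y$ of $\phi$ satisfies
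$$y-y_i=(A-A_i)+(A^+-A)t-\mathrm iB_i.$$
After subdivision, each nonzero term is $1/10$-flat. At the center, the first two terms are nonnegative with positive sum, and the third is purely imaginary. Hence $y-y_i$ is a unit. If $A_i\ge A^+$, argue with $1-t$. Each $R_i\circ\phi$ is a product of such factors and a leading coefficient, which proves (ii).

Finally, the graph of $\phi$ is defined by a first-order formula of bounded length with real parameters, since it involves only ordered real parts of roots. The Tarski–Seidenberg theorem gives (iii). ∎

**Proof of Lemma 4.** Decreasing $q$ if necessary, we may assume $\xi>0$ without changing $\beta^*$. Fix a small $\delta>0$, and then a much smaller $\varepsilon>0$. We write $a\preceq b$ if $a\le Cn^{C'\varepsilon}b$, where $C$ may depend on $\varepsilon$ but $C'$ does not. All statements are for large $n$.

Put
$$m_\ell=n\ell^{s+d},\qquad h_*=n^{-1/(s+d)},\qquad b=n^{-1/(2r)}<h_*.$$
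We use nested grids of sides $\Gamma^{-1},\Gamma^{-2},\dots,h$, called generations. Here $\Gamma=\lfloor n^{\varepsilon/(s+d)}\rfloor$, and $h$ is the first side with $m_h\le n^\varepsilon$. The number of generations is bounded, and $h_*\le h\preceq h_*$.

We translate all observations by a vector $U$ uniform on $[0,h]^d$, construct an estimate, translate it back, and average over $U$. By Jensen's inequality it is enough to prove the bounds before this averaging. Below, $f$ denotes the translated density. It belongs to the class $\mathcal F'$ obtained by enlarging $M$. The distribution of $U$ is used only in Step 6.

*Step 1. A partition associated with $g\in\mathcal F'$.* Call a cube *occupied* if it, or one of its ancestors, is a cube $I$ of side $\ell$ with $P_g(I)>\ell^{s+d}$. Unoccupied cubes of the last generation are called *empty*. By (11),
$$\text{the occupied cubes of side }\ell\text{ have total volume at most }C\ell^{s(\tau-1)}. \tag{13}$$

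Fix $c$ much smaller than $c_0$. For an occupied cube $I$ of side $\ell$, choose a polynomial $R_I$ of degree at most $p$ and a threshold $\lambda_I=\ell^s+Ce_I(g)$ such that $|g-R_I|\le c\lambda_I$ on $I$.

We proceed through the generations. The *active sets* of a generation are its occupied cubes having no occupied parent, together with the pieces passed on by the previous generation.

For each active set $S$ and each cube $I$ of the current generation, apply Proposition 3 in $I$, after rescaling. Use $\zeta=n^{-2}$, the polynomials defining $S$, and the polynomials $R_I$ and $R_I-\lambda_I$, omitting any that vanish identically. Every image lies in $S$ or is disjoint from it. Keep those in $S$ and call them *pieces*. A piece $\Omega$ is treated as follows.

- If $|\Omega|<n^{-1-2\delta}$, it is discarded.
- Otherwise, if $n\ell^s|\Omega|\le n^\varepsilon$, it is declared *small*.
- Otherwise, if $R_I\ge\lambda_I$ on $\Omega$, it is declared *regular*.
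- Otherwise $R_I<\lambda_I$ on $\Omega$, and it is passed on.

Nothing is passed on by the last generation. Since the number of generations is bounded, all pieces have bounded complexity, and each cube produces at most $n^\varepsilon$ pieces.

Let $Z$ consist of the discarded pieces, the parts of active sets left uncovered, and the boundaries. Then $Z$, the small pieces, the regular pieces and the empty cubes partition $\mathbb R^d$.

For a regular piece, let $\kappa$ be the largest power of two such that
$$\kappa\le\ell/b,\qquad \kappa^d\le n^{1-\varepsilon}\ell^s|\Omega|. \tag{14}$$
Divide the piece into $\kappa^d$ *boxes*, the images of congruent subcubes of $Q$. A small piece or an empty cube is a single box, with $\kappa=1$. With $\omega=1-2/r$, define
$$\Psi(\ell,\kappa)=(\ell/\kappa)^r\min(1,\kappa^{2d}/m_\ell)^{\omega/2},\qquad k=\big\lceil n^\delta\max(1,\sqrt n\,\Psi(\ell,\kappa))\big\rceil. \tag{15}$$

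*Step 2. The operator $A$.* Given a measure, restrict it to a box and pull it back to $Q$. Apply $D_k^+$ if the box belongs to a regular piece, and $D_k$ otherwise. Push the resulting function forward, with the Jacobian factor. Mass in $Z$ is spread uniformly over the first-generation cube containing it.

Summing these contributions defines a linear operator $A$. It acts separately in each first-generation cube and preserves its mass. Since the Jacobians are flat, $\|A\|_{L_2\to L_2}\le C$. Its kernel is bounded by a power of $n$.

*Step 3. The estimator.* Let $g_1,g_2,\dots$ be dense in $\mathcal F'$ in the $L_1$ metric. Let $\mathcal A$ consist of all grid cubes, all pieces arising from the $g_i$, and the $N_0^d$ cells of each of their boxes, as in Proposition 2(iv).

This is a countable family of semialgebraic sets of bounded complexity. Its Vapnik–Chervonenkis dimension is therefore bounded [10]. For such a family, the relative deviation inequalities [4, Theorem 5.1] state that the empirical measure $P'$ of $n'$ observations satisfies
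$$\mathbf P\Big(\sup_{S\in\mathcal A}\big|\sqrt{P'(S)}-\sqrt{P_f(S)}\big|>t\Big)\le C(n')^Ce^{-n't^2/4}. \tag{16}$$

Split the sample into halves, with empirical measures $P'$ and $P''$, and put $t_n=n^{-1/2}\log n$. Let $g$ be the first $g_i$ such that
$$\sup_{S\in\mathcal A}\big|\sqrt{P'(S)}-\sqrt{P_{g_i}(S)}\big|\le2t_n,$$
and let $g=g_1$ if there is none. Form $A$ from $g$, and put $\tilde f=AP''$. If $\tilde f\ge0$, it is a probability density, and we use it. Otherwise we use $f_0$. Finally, interchange the halves and average the two estimates with weights proportional to the sizes of the halves used as $P''$.

By (16), outside an event of probability smaller than every power of $n$,
$$\big|\sqrt{P_f(S)}-\sqrt{P_g(S)}\big|\le3t_n\qquad(S\in\mathcal A). \tag{17}$$
On a regular piece, $g$ is within a factor $1+O(c)$ of a constant, and $g\ge\ell^s/2$. By (14), every cell of each of its boxes has $P_g$ mass at least a constant times $n^{\varepsilon-1}$. Thus (17) and (16), now applied to $P''$, show that the hypothesis of Proposition 2(iv) holds in all these boxes, outside a similarly small event.

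Since $\|\tilde f\|_2\le n^C$ always, the exceptional events are negligible. It remains to study $\tilde f$ conditionally on the first half, assuming (17).

*Step 4. The size of $f$ on the pieces.* Let $\phi$ parametrize a piece $\Omega$ in a cube $I$ of side $\ell$, or let it parametrize $\Omega=I$ affinely. By Proposition 3 and Cauchy's estimates, the derivatives of $f^{[\ell]}\circ\phi$ of each fixed order are bounded. Use (12) with $t=n^{-\varepsilon}$ and $D$ large. Since $f\ge0$ and $\ell^s\ge1/n$, we obtain
$$\sup_\Omega f+\|f^{[\ell]}\circ\phi\|_{C^{p+1}}\preceq P_f(\Omega)/|\Omega|+e_I(f)+\ell^s. \tag{18}$$

For an occupied cube $I$, let $E_I$ be $\ell^s+e_I(f)$ plus the supremum of $f$ over the part of $I$ lying in active sets of its generation. We claim that, summing over the occupied cubes of side $\ell$,
$$\sum_I\ell^dE_I^2\preceq\ell^{2r},\qquad \frac1n\sum_IE_I\preceq W_\ell:=\frac{\ell^{2r}}{m_\ell}. \tag{19}$$

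The first bound is immediate in the first generation, where $\ell^{-1}\preceq1$. In later generations let $I^+$ be the parent of $I$. A piece $\Omega$ passed on from $I^+$ satisfies $g\le2\lambda_{I^+}$ and $\lambda_{I^+}|\Omega|\ge n^{\varepsilon-1}$. Hence (17) gives $P_f(\Omega)\le C\lambda_{I^+}|\Omega|$. If $I^+$ is unoccupied, (17) similarly gives $P_f(I^+)/|I^+|\preceq\ell^s$.

In either case, (18) applied in $I^+$ yields
$$E_I\preceq\ell^s+e_I(f)+e_{I^+}(f)+e_{I^+}(g).$$
The first bound in (19) follows from (10), (13) and $s(1+\tau)=2r$. The second follows from the first, (13) and the Cauchy–Schwarz inequality.

For an empty cube, (17) and (12) with $t=1$, $D=p+1$ give
$$P_f(I)\le Ch^{s+d}\log^2n,\qquad \sup_If+\|f^{[h]}\circ\phi\|_{C^2}\le C\big(P_f(I)/h^d+e_I(f)\big). \tag{20}$$

*Step 5. The bias.* We show that
$$\|Af-f\|_2\preceq n^{-1/2-\delta}. \tag{21}$$
An occupied cube contributes a set of measure $\preceq n^{-1-2\delta}$ to $Z$ in its own generation. By (19) and $2r>d$, we get $\|f1_Z\|_2\preceq n^{-1/2-\delta}$. Since $A$ is bounded, we may disregard the mass in $Z$.

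Group the remaining pieces by type, by $\ell$ and by $\kappa$. There are $O(\log n)$ groups. Fix one, put $\ell'=\ell/\kappa$, and let $v\le\ell^d$ be the largest volume of a piece in it.

Rescaling Proposition 2(ii) shows that, for a function $F$ on such a piece,
$$\|AF-F\|_{L_2(\Omega)}\le Ck^{-1}\kappa^{-j}|\Omega|^{1/2}\|F\circ\phi\|_{H^j}\le Ck^{-1}\kappa^{-j}\sum_{|\nu|\le j}\ell^{|\nu|}\|\partial^\nu F\|_{L_2(\Omega)}. \tag{22}$$
Here $j=2$ for small pieces, and $j\in\{2,p+1\}$ for regular ones.

Decompose $f$ into $f^{[\ell]}$ and the terms $\Delta_t$ with $t=2^{-i}\ell$, $i\ge1$. By (18), (19) and the first inequality in (22), the bias of $f^{[\ell]}$ on the group has $L_2$ norm
$$\preceq k^{-1}(\ell')^r(v/\ell^d)^{1/2}.$$
For $\Delta_t$, the first two bounds in (10) give
$$\sum_\Omega\|\partial^\nu\Delta_t\|^2_{L_2(\Omega)}\preceq t^{2r-2|\nu|}\min(1,v/t^d).$$
So its bias on the group is
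$$\preceq k^{-1}(\ell'/t)^jt^r\min(1,v/t^d)^{\omega/2}.$$
Use $j=p+1$ for the $O(\log n)$ terms with $t\ge\ell'$, and $j=2$ for $t<\ell'$. The latter terms form a convergent geometric series, because
$$r-2-d\omega/2=(r-2)(1-d/(2r))>0.$$
The total bias on the group is thus
$$\preceq k^{-1}(\ell')^r\min\big(1,v/(\ell')^d\big)^{\omega/2}.$$

If $2\kappa>\ell/b$, then $(\ell')^r\le2^rn^{-1/2}$. Otherwise, by (14) or the definition of a small piece, $v/(\ell')^d\preceq\kappa^{2d}/m_\ell$. In both cases (15) gives the bound required in (21).

On empty cubes use (22) with $j=2$. By (20) and (11),
$$\sum_{I\text{ empty}}P_f(I)^2/h^d\preceq h^s\sum_I\min(P_f(I),h^{s+d})\le Ch^{2r}.$$
Together with (10) and (20), this bounds their bias by $\preceq k^{-1}h^r$. Since $h^r\preceq\Psi(h,1)$, (21) is proved.

*Step 6. The fourth moment.* We first claim that
$$W_\ell\,\kappa^d\max(1,\sqrt n\,\Psi(\ell,\kappa))^{d/2}\le n^{\beta^*-1}\qquad(h_*\le\ell\le1,\ \ 1\le\kappa\le\ell/b). \tag{23}$$
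Indeed, $W_\ell\kappa^d\le\ell^{2r-s}/(nb^d)\le n^{\beta_0-1}$, so it remains to bound $W_\ell\kappa^d(\sqrt n\Psi)^{d/2}$.

In logarithmic coordinates the domain is a quadrilateral. The logarithm of the last expression is affine on each side of the line $\kappa^{2d}=m_\ell$. This line passes through the corner $(\ell,\kappa)=(h_*,1)$ and, since $r>d$, leaves through the edge $\kappa=\ell/b$. The maximum is therefore attained in one of three places:

- on that edge, where $\sqrt n\Psi\le1$;
- at $(1,1)$, where the value is $n^{-1+(1-\omega)d/4}=n^{\beta_0-1}$;
- at $(h_*,1)$, where the value is $n^{-1+\xi+\xi d/4}=n^{\beta_1-1}$.

This proves (23).

Let $a(y)=\|A(\cdot,y)\|_2^2$. Expanding the fourth power of the norm of a sum of independent centered variables gives
$$\mathbf E\big(\|\tilde f-Af\|_2^4\mid P',U\big)\le C\Big(\frac1n\int af\Big)^2+\frac C{n^3}\int a^2f. \tag{24}$$
On $Z$ we have $a\preceq1$, which is negligible. On a small or regular piece, Proposition 2(iii) gives
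$$\int_\Omega a\le C\kappa^dk^{d/2},\qquad \int_\Omega a^2\preceq\kappa^{2d}k^d/|\Omega|.$$
Moreover,
$$\frac1{n^2|\Omega|}\le n^{-1+2\delta}\le n^{2\delta}W_\ell,$$
because $\xi>0$ implies $W_\ell\ge1/n$. By (19) and (23), these pieces contribute $\preceq n^{2\beta^*-2+(d+2)\delta}$ to (24).

For the empty cubes put $u=n^\varepsilon h^s$. If $\sup_If>u$, then (20) implies $\sup_If\le Ce_I(f)$. Over these cubes,
$$\frac1n\sum\sup_If\le\frac C{nu}\sum e_I(f)^2\le CW_h,$$
so the preceding calculation applies to them.

On the other empty cubes, $f=\min(f,u)$ and $a(y)\le Ch^{-d}w_k(y/h)$, with $w_k$ extended periodically and $k$ given by (15) for $(h,1)$. Extend the integrals of these upper bounds to all of $\mathbb R^d$, so that they no longer depend on $g$, and average over $U$. By (11) and Proposition 2(iii),
$$\mathbf E_U\int\min(f,u)\,h^{-2d}w_k(y/h)^2\,dy\preceq h^{s\tau-2d}k^d .$$
The Cauchy–Schwarz inequality and (11) also give
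$$\mathbf E_U\Big(\int\min(f,u)\,h^{-d}w_k(y/h)\,dy\Big)^2\preceq h^{2s\tau-2d}k^d.$$
Since $W_h=h^{s\tau-d}/n\ge1/n$ and $nh^d\ge1$, the contribution to (24) is $\preceq W_h^2k^d$. This is again covered by (23). Taking $\delta$ and then $\varepsilon$ small enough, we obtain (4) from (21) and (24).

*Step 7. Linear functionals.* Let $T$ be $T_f$, translated along with the density. Then
$$\langle T,\tilde f-f\rangle-(P''-P_f)T=\langle T,Af-f\rangle+(P''-P_f)(A^*T-T).$$
The first term on the right is $o(n^{-1/2})$ by (21). The second has conditional second moment at most $Cn^{-1}\|A^*T-T\|_f^2$.

Let $\bar T$ be obtained by averaging $T$ over each first-generation cube $I$. Preservation of mass gives $A^*\bar T=\bar T$. Since $A$ is bounded on each such cube and $f$ is Lipschitz,
$$\|A^*T-T\|_f^2\le C\sum_I\sup_If\ \|T-\bar T\|_{L_2(I)}^2\le C\|T-\bar T\|_f^2+C\Gamma^{-1}\|T\|_2^2 .$$
By Jensen's inequality,
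$$\|T-\bar T\|_f^2\le2^d\sup_{|y|\le\sqrt d/\Gamma}\|T(\cdot+y)-T\|_f^2.$$
This tends to zero uniformly by A3. Averaging over the two halves produces the full empirical mean in (1). This proves Lemma 4. ∎

## 3. Discussion

Goldstein and Khas'minskii [12] obtain the condition $\alpha/(1+\alpha)>\beta_0$ on the line with a signed kernel. Theorem 1 shows that, on their class with $r>2$, no density-valued estimator works under that condition alone. It also shows that the requirement $\alpha>1/3$ for nonnegative kernels can be relaxed to $\alpha>5/(8r-1)$.

They assume in addition that $\sigma_f^2$ is bounded away from zero. Degenerate variance is not the reason for the failure in part (b). If the functional there has $\sigma_f^2=0$, take a linear $\Lambda_0$ with positive variance at $f$. Then either $\Lambda_0$ or $\Lambda+\Lambda_0$ is a counterexample with positive variance.

Khas'minskii and Ibragimov [13] reach $\alpha>1/(2r)$ on the line by adding a correction that depends on $\Lambda$. Our lower bounds concern estimates chosen before the functional, and do not apply to such procedures.

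Bickel and Ritov [2] show that a rate-optimal estimate cannot be plugged into very large classes of linear functionals. Derumigny and Schmidt-Hieber [6] give general lower bounds for the trade-off between bias and variance. Lemma 3 is an argument of this familiar kind, and part (c) is included for completeness. Those results do not address positivity. Part (b) does, and it holds in probability at one fixed density.

Rosenblatt [17] proved that nonnegative density estimators cannot be unbiased, and saturation of positive linear operators at second order goes back to Korovkin [15]. Nonlinear constructions, including those of Terrell and Scott [18], Abramson [1], Jones, Linton and Nielsen [14], and Giné and Sang [9], obtain higher-order bias where the density is positive. Lemma 2 limits all such constructions over $\mathcal F$. Its proof uses finite moment matching, a standard device in lower bounds for functionals, through the identity (6).

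Gajek [8] shows that an estimate can be made into a density without increasing its $L_2$ error. By Lemma 2, when $\beta_1>\beta_0$, any such correction of a kernel estimate with bandwidth $n^{-\beta/d}$, $\beta_0<\beta<\min(\beta_1,1/2)$, loses the root-$n$ rate for some linear functional at some density. The influence of tails on density estimation itself is studied by Goldenshluger and Lepski [11].

Proposition 3 belongs to the theory of Yomdin–Gromov parametrizations. The use of holomorphic charts, logarithmically many in number, on which given polynomials do not vanish is taken from that theory; see Friedland and Yomdin [7] and Binyamini and Novikov [3]. We gave a direct proof because preservation of mass calls for disjoint images and control of the Jacobians.

Finally, the estimator in part (a) depends on $\alpha$ and on the parameters of $\mathcal F$, and we make no claim that it is practical to compute. The case $\alpha/(1+\alpha)=\beta_1>\beta_0$ remains open.
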